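\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\sq}{\sqsubseteq}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}

\title{Ordered Dependency Spaces for Parameterised Boolean Equation Systems over Automatic Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A parameterised Boolean equation system (PBES) defines predicates by nested least and greatest fixed points. Its membership problem is undecidable already over Presburger arithmetic. Nagae and Sakai decide it for existential PBESs whose dependency space has a finite quotient, and they suggest looking for a weaker condition.

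This paper replaces their equivalence relation by one preorder for each equation, and drops finiteness. We impose two conditions: the recursive calls of an equation all move down its preorder or all move up, and the solution of the equation is upward closed whenever the earlier predicates are. We prove that if the data and the given preorders are word-automatic and the two conditions hold, then the solution is automatic and computable. Quantifiers and fixed-point alternation are unrestricted, and the preorders need no chain condition. If the data and the preorders are Presburger-definable, the solution is an explicit Presburger formula. The algorithm assumes the two conditions and does not test them. For existential PBESs we give checkable certificates that imply them, and a certificate exists whenever the quotienting procedure halts. As applications, we extend the elimination of binary Ramsey quantifiers over word-automatic structures from sequences to games, decide whether a word-automatic partial order is scattered, and decide a fragment of the $\mu$-calculus with branching recursion on systems with given automatic reachability relations.
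\end{abstract}

\section{Introduction}

A \emph{parameterised Boolean equation system} (PBES)~\cite{GW05} is a list of recursive definitions of predicates on data, each marked as a least or a greatest fixed point. Model checking and equivalence checking for systems with data reduce to its \emph{membership problem}, which asks whether a defined predicate holds at a given value.

As an example, take a partial order $(P,<)$ and the following PBES $\E_1$:
\[
 \nu X(a,b) \;=\; \exists c\ \bigl(a<c<b \wedge X(a,c)\wedge X(c,b)\bigr).
\]
The sign $\nu$ selects the greatest solution. Thus $X(a,b)$ says that the interval from $a$ to $b$ can be bisected forever, that is, it contains a copy of $\mathbb{Q}$. A proof of $X(a,b)$ is an infinite binary tree with no repeated vertex. Over $(\N,<)$ the solution is empty, but $X(a,b)$ survives about $\log_2(b-a)$ unfoldings. So even there, fixed-point iteration does not terminate, and there are infinitely many behaviours to distinguish. However, $\E_1$ has two simple features. Each call passes to a smaller interval, and truth passes to larger intervals.

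Several techniques solve PBESs and related problems over infinite data. Koolen, Willemse and Zantema~\cite{KWZ15} use SMT solvers for disjunctive and conjunctive PBESs. Nagae and Sakai~\cite{NS18} treat \emph{existential} PBESs, in which one clause may contain several calls. They form a parity game, the dependency space, and solve it when it has a finite quotient under a \emph{feasible} equivalence, which is a bisimulation. Neele, Willemse and Groote~\cite{NWG20} develop quotienting for general PBESs. Nagae and Sakai observe that their procedure diverges even on a countdown, and suggest that feasibility should be weakened.

Two other techniques need no finite quotient. One uses a well-quasi-order to make iteration terminate; see Bertrand and Schnoebelen~\cite{BS13} for nested fixed points. The other eliminates the Ramsey quantifier, which asserts that an infinite clique exists. This is possible over word-automatic structures~\cite{Rub08}, tree-automatic structures~\cite{Kar12,BGLZ22} and linear arithmetic~\cite{BGLZ24}. In particular, recurrent reachability is decidable when the reachability relation is automatic and given~\cite{TL08}. These last results are the closest to ours. They concern one infinite sequence, and so correspond to recursion with one existential call. They do not treat two calls in a clause, as in $\E_1$, or calls under a universal quantifier.

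In this paper, we propose \emph{ordered dependency spaces}, whose feasibility condition consists of the two features seen in $\E_1$. We show that a PBES over word-automatic data can be solved from a feasible ordered dependency space with automatic preorders (Theorem~\ref{thm:main}). The PBES may have both quantifiers and any alternation of fixed points. Over Presburger arithmetic we obtain the solution by substitution alone (Theorem~\ref{thm:pres}). On automatic data, the result contains the finite quotients of~\cite{NS18} and the word case of recurrent reachability. It also covers both PBESs on which the procedure of~\cite{NS18} is reported to diverge. We then apply it to games, partial orders and model checking.

The proof shows that a fixed point has a local witness generated by words with a common prefix, of any prescribed length. This bounds the number of states of an automaton for the fixed point, after which a finite search finds it. Three ingredients are borrowed. Fixing prefixes by the pigeonhole principle comes from the comb arguments for Ramsey quantifiers~\cite{Rub08,TL08}. Passing to a cone in which one colour is dense is standard in forcing. Separating prefixes from suffixes is the composition method of Feferman and Vaught~\cite{FV59}.

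\section{PBESs and Automatic Data}

We follow~\cite{GW05} for PBESs and~\cite{BG04} for automatic structures.

Fix a finite alphabet $\Sigma\supseteq\{0,1\}$. Let $\W$ be the set of infinite words over $\Sigma$ with finitely many letters other than $0$. We read a tuple in $\W^k$ as one word over $\Sigma^k$, and single letters $u,v,w,\dots$ may denote tuples. For $R\subseteq\W^k$ and a finite word $p$ over $\Sigma^k$, the \emph{residual} of $R$ by $p$ is
\[
 p^{-1}R=\{s\in\W^k\mid ps\in R\}.
\]
The relation $R$ is \emph{automatic} if it has finitely many residuals. These are the states of a finite automaton, by which $R$ is given. This is the usual notion of a word-automatic relation, with $0$ as padding. Writing numbers in binary, least significant digit first, makes every Presburger relation automatic. We use the standard fact that a relation defined by a first-order formula from automatic relations is effectively automatic~\cite{BG04}. In particular, first-order sentences are decidable.

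A \emph{PBES over automatic data} is a sequence
\[
 \E=\bigl(\sigma_1X_1(u{:}D_1)=\varphi_1\bigr)\cdots\bigl(\sigma_nX_n(u{:}D_n)=\varphi_n\bigr).
\]
Here $\sigma_i\in\{\mu,\nu\}$, and $D_i\subseteq\W^{k_i}$ is automatic. Each $\varphi_i(u)$ is a first-order formula built from automatic relations and positive occurrences of $X_1,\dots,X_n$. Data functions are represented by their graphs, and $X_j(v)$ is false for $v\notin D_j$.

A \emph{valuation} of $X_1,\dots,X_i$ assigns a subset of $D_j$ to each $X_j$ with $j\le i$. For a valuation $\eta$ of $X_1,\dots,X_{i-1}$, we define a set $S_i(\eta)$ by downward induction on $i$. Given $Y\subseteq D_i$, the \emph{completion} of $(\eta,Y)$ assigns to $X_j$, for $j=i+1,\dots,n$ in turn, the value of $S_j$ on the sets assigned so far. We put
\[
 F_i^\eta(Y)=\{u\in D_i\mid \varphi_i(u)\text{ holds under the completion of }(\eta,Y)\}.
\]
This operator is monotone, and $S_i(\eta)$ is its least or greatest fixed point according to $\sigma_i$. The \emph{solution} of $\E$ is the completion of the empty valuation.

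An \emph{existential} PBES can be written so that each $\varphi_i$ is a disjunction of clauses
\[
 \exists e\ \bigl(\gamma(u,e)\wedge X_{j_1}(t_1)\wedge\dots\wedge X_{j_p}(t_p)\bigr),
\]
where $\gamma$ has no predicate variables~\cite{NS18}. An \emph{atom} is an expression $X_i(u)$ with $u\in D_i$. A \emph{move} at $X_i(u)$ is a clause of $\varphi_i$ together with a value of $e$ satisfying $\gamma$. Its \emph{targets} are the atoms that it calls. Atoms and moves are the $\vee$-vertices and $\wedge$-vertices of the dependency space of~\cite{NS18}.

\section{Ordered Dependency Spaces}\label{sec:ods}

A \emph{dependency relation} for a PBES is a relation $\to$ on atoms such that the truth of $\varphi_i(u)$ depends only on the truth values of the successors of $X_i(u)$. For an existential PBES, we link each atom to the targets of its moves. A \emph{loop} of $X_i$ from $u$ to $v$ is a nonempty path from $X_i(u)$ to $X_i(v)$ whose intermediate atoms all have index greater than $i$.

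For a preorder $\sq$ we write $\dn u=\{v\mid v\sq u\}$ and $\up Z=\{x\mid z\sq x\text{ for some }z\in Z\}$. We call $\dn u$ the \emph{cone} of $u$. A set $Y$ is \emph{upward closed} if $\up Y=Y$.

\begin{definition}\label{def:feasible}
An \emph{ordered dependency space} of $\E$ consists of a dependency relation and, for each $i$, a preorder $\sq_i$ on $D_i$ and a direction, \emph{descending} or \emph{ascending}. A valuation is \emph{admissible} if all its sets are upward closed. The space is \emph{feasible} if the following hold for every $i$:
\begin{itemize}
\item[(F1)] Every loop of $X_i$ from $u$ to $v$ satisfies $v\sq_i u$ if $X_i$ is descending, and $u\sq_i v$ if $X_i$ is ascending.
\item[(F2)] $S_i(\eta)$ is upward closed for every admissible valuation $\eta$ of $X_1,\dots,X_{i-1}$.
\end{itemize}
\end{definition}

Condition (F2) speaks about the sets that the equations define. It does not ask related atoms to match each other step by step. The preorders may have infinite chains in both directions and infinite antichains.

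\begin{example}\label{ex:count}
The procedure of~\cite{NS18} diverges on
\[
 \mu X(d{:}\N)\;=\;d=0\vee\bigl(d>0\wedge X(d-1)\bigr).
\]
Let $d\sq d'$ mean $d'\le d$. Then $X$ is ascending, and the upward closed sets are the initial segments of $\N$. The right-hand side maps initial segments to initial segments, so the space is feasible.
\end{example}

\begin{example}
That procedure also diverges on the PBES $\E_2$ of~\cite{NS18}. After the argument $0$ of its first variable is given a name $A$ of its own, this PBES reads
\[
\begin{array}{rcl}
 \nu A&=&B(2),\\
 \nu B(m{:}\N_{>0})&=&C(m-1)\wedge B(m+2),\\
 \mu C(m{:}\N)&=&\bigl(m\ge3\wedge C(m-2)\bigr)\vee(m=1\wedge A).
\end{array}
\]
Take congruence modulo $2$ as the preorder for $B$ and $C$. Their loops change the argument by $2$, which gives (F1). Any solution of the last equation is $2$-periodic. Hence the operator of $B$ preserves $2$-periodic sets, and (F2) follows. Note that this congruence is not a bisimulation.
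\end{example}

The next two theorems are our main results. Their inputs are the PBES, the preorders and the directions; the dependency relation only has to exist.

\begin{theorem}\label{thm:main}
Let $\E$ be a PBES over automatic data, given with the automatic preorders and the directions of a feasible ordered dependency space. Then the solution of $\E$ is automatic, and automata for it can be computed. In particular, the membership problem is decidable.
\end{theorem}

\begin{theorem}\label{thm:pres}
If, in addition, the domains, the data relations and the preorders are given by Presburger formulas, then Presburger formulas for the solution can be computed.
\end{theorem}

It is not enough to require (F2) for the actual solution only. For a deterministic two-counter machine with initial configuration $c_0$, consider
\[
 (\nu A=B)\ \ (\mu B=C(c_0))\ \ \bigl(\mu C(c)=A\wedge(\mathrm{halt}(c)\vee C(\mathrm{next}(c))\vee B)\bigr).
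\]
All atoms are true if the machine halts, and all are false otherwise. So for the preorders that relate all pairs, (F1) holds and the solution is admissible. Yet membership is undecidable for this family.

We next give a checkable sufficient condition for existential PBESs. A \emph{splitting} partitions each $D_i$ into finitely many automatic blocks, and replaces $X_i$ by consecutive variables of the same sign, one for each block. Each call is directed to the block of its argument. This changes neither the parity game of~\cite{NS18} nor its winner, so it preserves the solution.

\begin{definition}
A \emph{certificate} for an existential PBES is a splitting together with automatic preorders, directions and automatic relations $T_{ij}\subseteq D_i\times D_j$ $(i\le j)$ for the split system, such that:
\begin{itemize}
\item[(C1)] If $u\sq_iu'$, then each move $m$ at $X_i(u)$ is matched by a move $m'$ at $X_i(u')$, in the sense that for each target $X_j(v')$ of $m'$ there is a target $X_j(v)$ of $m$ with $v\sq_jv'$.
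\item[(C2)] If $X_i(u)\to X_j(v)$ and $j\ge i$, then $T_{ij}(u,v)$. If $T_{ij}(u,v)$ and $X_j(v)\to X_l(w)$ with $j>i$ and $l\ge i$, then $T_{il}(u,w)$.
\item[(C3)] $T_{ii}(u,v)$ implies $v\sq_iu$ for descending $X_i$, and $u\sq_iv$ for ascending $X_i$.
\end{itemize}
\end{definition}

Thus the preorders form a simulation, and the $T_{ij}$ are transition invariants in the sense of~\cite{PR04}.

\begin{proposition}\label{prop:cert}
\begin{enumerate}
\item Condition \emph{(F2)} holds if each $\varphi_i$ defines an upward closed set under every admissible valuation of $X_1,\dots,X_n$.
\item It is decidable whether given data form a certificate. A certificate yields a feasible ordered dependency space of the split system.
\item If the procedure of~\cite{NS18} halts on an existential PBES over automatic data, then this PBES has a certificate.
\end{enumerate}
\end{proposition}

Enumerating certificates and applying Theorem~\ref{thm:main} is therefore a sound procedure that needs no preorders as input. On automatic data it halts whenever the procedure of~\cite{NS18} does. It also halts on Example~\ref{ex:count}.

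\section{Reduction to Cones}\label{sec:cones}

In this section, we show that a fixed point can be tested inside a single cone, by a set from a restricted family. Let $(D,\sq)$ be a preorder. A monotone operator $F$ on the subsets of $D$ is \emph{local} if the truth of $u\in F(Y)$ depends only on $u$ and $Y\cap\dn u$.

\begin{lemma}\label{lem:local}
Assume \emph{(F1)}. For every $\eta$, the operator $F_i^\eta$ is local for $\sq_i$ if $X_i$ is descending, and for the converse of $\sq_i$ if $X_i$ is ascending.
\end{lemma}

Suppose that we want to prove $u\in\nu F$, and that $\nu F$ is upward closed. We may move down to any $w\sq u$ that is still in $\nu F$. From then on, only the cone of $w$ matters. We choose $w$ so that $\nu F$ looks simple in this cone.

\begin{definition}
A family $\mathcal{Y}$ of upward closed subsets of $D$ is \emph{adequate} if, for every upward closed $S$ and every $u\in S$, there are $w\in S\cap\dn u$ and $Y\in\mathcal{Y}$ with $Y\cap\dn w=S\cap\dn w$.
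\end{definition}

\begin{lemma}\label{lem:fix}
Let $F$ be local and let $\mathcal{Y}$ be adequate.
\begin{enumerate}
\item If $\mu F$ is upward closed, then $\mu F=\up F(\emptyset)$.
\item If $\nu F$ is upward closed, then $u\in\nu F$ if and only if there are $w\sq u$ and $Y\in\mathcal{Y}$ such that $w\in Y$ and $Y\cap\dn w\subseteq F(Y)$.
\end{enumerate}
\end{lemma}

We use two kinds of adequate families. We write $qK$ for $\{qs\mid s\in K\}$.

\begin{lemma}\label{lem:adequate}
\begin{enumerate}
\item Let $D\subseteq\W^k$. For each $\ell\in\N$, the sets $\up(qK)$ with $q\in(\Sigma^k)^\ell$ and $K\subseteq\W^k$ form an adequate family.
\item For a Presburger-definable preorder, one can compute a Presburger formula $\beta(x;\pi)$ such that the sets it defines, as $\pi$ ranges over tuples of numbers, form an adequate family.
\end{enumerate}
\end{lemma}

The first family is in general uncountable, since $K$ is arbitrary. What matters is that $K$ contains only suffixes, and that one prefix $q$ suffices. The second family is built from the sets $\up\{z\}$ and their limits, in which some linear forms in $z$ tend to infinity. A similar distinction between bounded and unbounded forms is used for Ramsey quantifiers in~\cite{BGLZ24}.

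\section{Construction of Solutions}\label{sec:constr}

We first translate the equations into formulas without fixed points. Suppose that a formula $\beta_i(x;\pi)$ defines an adequate family for $\sq_i$, or for its converse if $X_i$ is ascending. Let $\alpha=(\alpha_1,\dots,\alpha_{i-1})$ be formulas, possibly with parameters, that stand for $X_1,\dots,X_{i-1}$. We define a formula $\theta_i[\alpha]$ by downward induction on $i$. Bound variables are renamed as needed.

Given a further formula $\alpha_i$, put $\alpha_j=\theta_j[\alpha_1,\dots,\alpha_{j-1}]$ for $j=i+1,\dots,n$. Let $\psi[\alpha_i](u)$ be the formula $u\in D_i\wedge\varphi_i(u)$ with each $X_j$ replaced by $\alpha_j$. If $X_i$ is descending, then $\theta_i[\alpha](u)$ is
\[
\begin{array}{ll}
 \exists w\ \bigl(w\sq_iu\wedge\psi[\mathrm{false}](w)\bigr)&\text{if }\sigma_i=\mu,\\[1ex]
 \exists w\,\exists\pi\ \Bigl(w\sq_iu\wedge\beta_i(w;\pi)\wedge\forall v\ \bigl(v\sq_iw\wedge\beta_i(v;\pi)\Rightarrow\psi[\beta_i(\cdot\,;\pi)](v)\bigr)\Bigr)&\text{if }\sigma_i=\nu.
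\end{array}
\]
If $X_i$ is ascending, we take the formula for the opposite sign, reverse the displayed occurrences of $\sq_i$, replace $\psi[\,\cdot\,]$ by $\neg\psi[\neg\,\cdot\,]$, and negate the result. These negations are relative to $D_i$.

\begin{lemma}\label{lem:trans}
In a feasible space, whenever $\alpha$ defines an admissible valuation $\eta$, the formula $\theta_i[\alpha]$ defines $S_i(\eta)$.
\end{lemma}

With the families of Lemma~\ref{lem:adequate}(2), every $\theta_i[\alpha]$ is a Presburger formula. Applying Lemma~\ref{lem:trans} for $i=1,\dots,n$ in turn proves Theorem~\ref{thm:pres}. A membership query thus becomes a single Presburger sentence.

For automatic data, the parameter $\pi=(q,K)$ contains a set. We cannot evaluate the resulting formula directly, and we use it only to count residuals. A \emph{split formula} has two sorts of variables, for prefixes and for suffixes. Each of its atomic formulas mentions one sort only. It may quantify over elements of both sorts, and over relations on suffixes. \emph{At cut $\ell$}, prefixes range over $\Sigma^\ell$ and suffixes over $\W$.

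A data variable is represented by a prefix variable and a suffix variable. An automatic relation $R$ is then expressed by
\[
 R(ps)\iff\bigvee_{Q\text{ a residual of }R}\bigl(p^{-1}R=Q\bigr)\wedge Q(s),
\]
where the two conjuncts are taken as atomic formulas. The family of Lemma~\ref{lem:adequate}(1) is defined by
\[
 \beta_i(x;q,K)=\exists s\ \bigl(K(s)\wedge qs\sq_ix\bigr),
\]
with $\sq_i$ reversed for ascending $X_i$. None of these formulas depends on $\ell$. So one split formula defines $S_i(\eta)$ at every cut, and this has the following consequence.

\begin{lemma}\label{lem:bound}
Under the assumptions of Theorem~\ref{thm:main}, from $i$ and an admissible automatic valuation $\eta$ of $X_1,\dots,X_{i-1}$ one can compute a number $B$ such that $S_i(\eta)$ has at most $B$ residuals.
\end{lemma}

The procedure $\mathrm{Solve}(i,\eta)$ works as follows.
\begin{enumerate}
\item Compute the bound $B$ of Lemma~\ref{lem:bound}.
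\item List the upward closed sets $Y\subseteq D_i$ with at most $B$ residuals.
\item For each such $Y$, compute the completion of $(\eta,Y)$ by calling $\mathrm{Solve}$ for $i+1,\dots,n$. From it, compute $F_i^\eta(Y)$.
\item Among the listed sets with $F_i^\eta(Y)=Y$, return the least if $\sigma_i=\mu$ and the greatest if $\sigma_i=\nu$.
\end{enumerate}
Appendix~\ref{app:constr} shows that it returns $S_i(\eta)$, which proves Theorem~\ref{thm:main}.

\section{Applications: Games, Orders and Model Checking}\label{sec:appl}

We begin with a game in which constraints accumulate. Let $R(y,x,z)$ be an automatic relation. Let $\varphi(x,z,P)$ be a first-order formula over automatic relations that is positive in a relation variable $P$. For a value of the parameter $z$, the \emph{Ramsey game} is played on finite sets $L$, starting from $\emptyset$. In each round, Eve chooses an $x$ with $R(y,x,z)$ for all $y\in L$, and a set $P$ with $\varphi(x,z,P)$. Adam then chooses $y\in P$ and adds it to $L$. A player who cannot move loses, and Eve wins all infinite plays.

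\begin{theorem}\label{thm:game}
The set of parameters $z$ for which Eve wins the Ramsey game is effectively automatic.
\end{theorem}

This theorem assumes neither transitivity nor feasibility. If $\varphi$ is $P(x)$ and $R$ is irreflexive in $y,x$, then Eve wins exactly when there is an infinite sequence with $R(x_i,x_j,z)$ for all $i<j$. This is the binary Ramsey quantifier of~\cite{BGLZ22}. Conjunctions in $\varphi$ give trees, and universal quantifiers give games with unbounded branching.

\begin{example}
Let an automatic relation $H(h,a)$ say that hypothesis $h$ gives the point $a$ the label $1$. An \emph{infinite Littlestone tree}~\cite{BHMHY21} is an infinite complete binary tree of points in which the labels along each finite branch are realised by some hypothesis. Take $x=(a,h_0,h_1)$ and
\[
 \varphi=\neg H(h_0,a)\wedge H(h_1,a)\wedge P(a,0)\wedge P(a,1).
\]
Let $R\bigl((a',b),(a,h_0,h_1)\bigr)$ say that both $h_0$ and $h_1$ give $a'$ the label $b$. Eve wins exactly when such a tree exists. Its existence is therefore decidable.
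\end{example}

Next we return to $\E_1$. Let $(a,b)\sq(a',b')$ mean $a'\le a$ and $b\le b'$. The calls are descending. The pairs that enclose a copy of $\mathbb{Q}$ form a post-fixed point. Conversely, unfolding a true atom produces a chain indexed by the dyadic rationals. So the solution consists exactly of these pairs, and it is upward closed. Theorem~\ref{thm:main} gives the following.

\begin{corollary}
It is decidable whether a word-automatic partial order is scattered, that is, contains no chain isomorphic to $\mathbb{Q}$.
\end{corollary}

Khoussainov, Rubin and Stephan~\cite{KRS05} proved this for linear orders.

Finally, we consider the modal $\mu$-calculus in positive normal form. Besides $\langle a\rangle$ and $[a]$, we allow modalities $\langle A^*\rangle$ and $[A^*]$ for reachability by actions from a set $A$. Call a formula \emph{reachability-headed} if each of its fixed-point subformulas has the form
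\[
 \sigma X.\langle A^*\rangle\chi\qquad\text{or}\qquad\sigma X.[A^*]\chi,
\]
where every modality in $\chi$ whose argument has a free variable uses only actions from $A$. The last requirement is empty when $A$ contains all actions.

\begin{theorem}\label{thm:mc}
Let a transition system be given by automata for its configurations, propositions and steps, and for the reachability relation of each set $A$ that is used. Then every closed reachability-headed formula defines an effectively automatic set. If these data are given in Presburger arithmetic, the set is effectively Presburger-definable.
\end{theorem}

Recurrent reachability~\cite{TL08} is the formula $\nu X.\langle A^*\rangle(\mathit{goal}\wedge\langle A\rangle X)$, where $\langle A\rangle$ abbreviates a disjunction over $A$. With $[A]$ for the corresponding conjunction, the theorem also decides
\[
 \nu X.\langle A^*\rangle\bigl(\mathit{goal}\wedge\langle A\rangle\mathrm{true}\wedge[A]X\bigr).
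\]
This says that a controller can reach the goal again and again, although the environment chooses the step after each visit.

The theorem applies to flat counter automata with difference constraints~\cite{CJ98}, two-dimensional vector addition systems with states~\cite{LS04}, and basic parallel processes~\cite{Esp97}. All of these have effectively Presburger reachability relations, and they are closed under deleting transitions. Some restriction on the formulas is necessary, since the full $\mu$-calculus is undecidable on basic parallel processes~\cite{EK95}.

\section{Conclusion}

We have shown that a PBES over automatic data can be solved without a finite quotient, if each equation comes with an automatic preorder that orients its loops and makes its solution monotone. Over Presburger arithmetic the solution has an explicit closed form. The same argument extends binary Ramsey quantifiers to games, and decides scatteredness of automatic partial orders.

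The procedure for automatic data is an exhaustive search. We have not implemented it, and we claim no useful complexity bound. Finding certificates efficiently remains to be done. We also leave open whether Theorem~\ref{thm:main} holds for tree-automatic data, where a subtree cannot be fixed by a finite colouring.

\begin{thebibliography}{99}\small
\bibitem{BGLZ22} P.~Bergstr\"a\ss er, M.~Ganardi, A.~W.~Lin, G.~Zetzsche. Ramsey quantifiers over automatic structures: complexity and applications to verification. LICS 2022. arXiv:2205.09015.
\bibitem{BGLZ24} P.~Bergstr\"a\ss er, M.~Ganardi, A.~W.~Lin, G.~Zetzsche. Ramsey quantifiers in linear arithmetics. POPL 2024.
\bibitem{BS13} N.~Bertrand, Ph.~Schnoebelen. Computable fixpoints in well-structured symbolic model checking. \emph{Formal Methods in System Design} 43, 2013.
\bibitem{BG04} A.~Blumensath, E.~Gr\"adel. Finite presentations of infinite structures: automata and interpretations. \emph{Theory of Computing Systems} 37, 2004.
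\bibitem{BHMHY21} O.~Bousquet, S.~Hanneke, S.~Moran, R.~van Handel, A.~Yehudayoff. A theory of universal learning. STOC 2021.
\bibitem{CJ98} H.~Comon, Y.~Jurski. Multiple counters automata, safety analysis and Presburger arithmetic. CAV 1998.
\bibitem{Esp97} J.~Esparza. Petri nets, commutative context-free grammars, and basic parallel processes. \emph{Fundamenta Informaticae} 31, 1997.
\bibitem{EK95} J.~Esparza, A.~Kiehn. On the model checking problem for branching time logics and basic parallel processes. CAV 1995.
\bibitem{FV59} S.~Feferman, R.~L.~Vaught. The first order properties of products of algebraic systems. \emph{Fundamenta Mathematicae} 47, 1959.
\bibitem{GW05} J.~F.~Groote, T.~A.~C.~Willemse. Parameterised boolean equation systems. \emph{Theoretical Computer Science} 343, 2005.
\bibitem{Kar12} A.~Kartzow. First-order model checking on generalisations of pushdown graphs. arXiv:1202.0137, 2012.
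\bibitem{KRS05} B.~Khoussainov, S.~Rubin, F.~Stephan. Automatic linear orders and trees. \emph{ACM Transactions on Computational Logic} 6, 2005.
\bibitem{KWZ15} R.~P.~J.~Koolen, T.~A.~C.~Willemse, H.~Zantema. Using SMT for solving fragments of parameterised Boolean equation systems. ATVA 2015.
\bibitem{LS04} J.~Leroux, G.~Sutre. On flatness for 2-dimensional vector addition systems with states. CONCUR 2004.
\bibitem{NS18} Y.~Nagae, M.~Sakai. Reduced dependency spaces for existential parameterised Boolean equation systems. WPTE 2017. arXiv:1802.06496.
\bibitem{NWG20} T.~Neele, T.~A.~C.~Willemse, J.~F.~Groote. Finding compact proofs for infinite-data parameterised Boolean equation systems. \emph{Science of Computer Programming} 188, 2020.
\bibitem{PR04} A.~Podelski, A.~Rybalchenko. Transition invariants. LICS 2004.
\bibitem{Rub08} S.~Rubin. Automata presenting structures: a survey of the finite string case. \emph{Bulletin of Symbolic Logic} 14, 2008.
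\bibitem{TL08} A.~W.~To, L.~Libkin. Recurrent reachability analysis in regular model checking. LPAR 2008.
\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:cert}}

(1) We use downward induction on $i$. Let $\eta$ be admissible and $Y$ upward closed. The completion of $(\eta,Y)$ is admissible by the induction hypothesis, so $F_i^\eta(Y)$ is upward closed. The sets $\emptyset$ and $D_i$ are upward closed, and so are arbitrary unions and intersections of upward closed sets. Hence every ordinal approximant of $S_i(\eta)$ is upward closed, and so is $S_i(\eta)$.

(2) Being a partition, being a preorder and (C1)--(C3) are first-order sentences over automatic relations, so they are decidable. By (C2) and induction on the length of a path, every loop of $X_i$ from $u$ to $v$ satisfies $T_{ii}(u,v)$. Then (C3) gives (F1).

Now let $\varphi_i(u)$ hold under an admissible valuation, and let $u\sq_iu'$. Some move $m$ at $X_i(u)$ has only true targets. Every target of the move $m'$ given by (C1) lies above one of them, and is therefore true. So $\varphi_i(u')$ holds, and part (1) gives (F2).

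(3) The procedure of~\cite{NS18} returns finitely many first-order definable blocks, which are thus automatic. By the soundness theorem of that paper they form a feasible pair in its sense. This implies the following: if two atoms are in the same block, then each move at one is matched by a move at the other whose targets meet the same blocks. Split the PBES along these blocks, and let all preorders and all $T_{ij}$ relate all pairs. Then (C1) is the property just stated, and (C2) and (C3) are trivial. \qed

\section{Proofs Related to Cones}

\subsection{Proof of Lemma~\ref{lem:local}}

The two cases are symmetric, so let $X_i$ be descending. Fix $u\in D_i$. Let $U$ be the set of atoms of index greater than $i$ that are reachable from $X_i(u)$ through such atoms. Let $U^+$ consist of $U$, all atoms of index less than $i$, and the atoms $X_i(v)$ with $v\sq_iu$. By (F1), all successors of $X_i(u)$ and of the atoms in $U$ lie in $U^+$.

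We claim for $j>i$ that if valuations $\zeta,\zeta'$ of $X_1,\dots,X_{j-1}$ agree on $U^+$, then $S_j(\zeta)$ and $S_j(\zeta')$ agree on $U^+$. We use downward induction on $j$. Suppose that values $Z,Z'$ of $X_j$ agree on $U^+$. By the induction hypothesis, so do the completions of $(\zeta,Z)$ and $(\zeta',Z')$. Hence $F_j^\zeta(Z)$ and $F_j^{\zeta'}(Z')$ agree on $U^+$. By transfinite induction, the approximants of the two fixed points agree on $U^+$ at every stage. This proves the claim.

If $Y\cap\dn u=Y'\cap\dn u$, the claim shows that the completions of $(\eta,Y)$ and $(\eta,Y')$ agree on $U^+$. They therefore give $\varphi_i(u)$ the same value. \qed

\subsection{Proof of Lemma~\ref{lem:fix}}

(1) We have $F(\emptyset)\subseteq\mu F$, and hence $\up F(\emptyset)\subseteq\mu F$. Conversely, let $u\notin\up F(\emptyset)$ and put $Y=D\setminus\dn u$. For $v\sq u$ we have $v\notin F(\emptyset)$ and $Y\cap\dn v=\emptyset$, so $v\notin F(Y)$ by locality. Thus $F(Y)\subseteq Y$. It follows that $\mu F\subseteq Y$, and so $u\notin\mu F$.

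(2) Write $S=\nu F$, and let $u\in S$. By adequacy, choose $w\in S\cap\dn u$ and $Y\in\mathcal{Y}$ with $Y\cap\dn w=S\cap\dn w$. Then $w\in Y$. Each $v\in Y\cap\dn w$ lies in $S=F(S)$. The sets $Y$ and $S$ agree on $\dn v\subseteq\dn w$, so $v\in F(Y)$.

Conversely, let $w$ and $Y$ be as in the statement, and put $Y'=Y\cap\dn w$. For $v\in Y'$ we have $v\in F(Y)$, and $Y$ and $Y'$ agree on $\dn v$. Hence $Y'\subseteq F(Y')$, and so $w\in Y'\subseteq S$. As $S$ is upward closed, $u\in S$. \qed

\subsection{Proof of Lemma~\ref{lem:adequate}}

Fix an upward closed set $S$ and $u\in S$. For $w\in S$, call a set $Z\subseteq S$ \emph{dense below $w$} if for every $v\in S\cap\dn w$ there is $z\in Z$ with $z\sq v$. We first show:
\begin{quote}
$(*)$ For every finite colouring of $D$, some monochromatic $Z\subseteq S$ is dense below some $w\in S\cap\dn u$.
\end{quote}
Choose $w\in S\cap\dn u$ such that $S\cap\dn w$ has as few colours as possible. For $v\in S\cap\dn w$, the subset $S\cap\dn v$ has the same colours, and so it contains the colour of $w$. Let $Z$ consist of the elements of $S$ with this colour. This proves $(*)$.

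\medskip
(1) Colour each element by its first $\ell$ letters. The set $Z$ from $(*)$ has the form $qK$. We have $\up Z\subseteq S$ because $S$ is upward closed, and $S\cap\dn w\subseteq\up Z$ by density. So $\up(qK)$ agrees with $S$ on $\dn w$.

\medskip
(2) By quantifier elimination, $z\sq x$ is defined by a Boolean combination $\delta(z,x)$ of linear congruences modulo some $M$ and inequalities $f_j(z)<g_j(x)$ for $1\le j\le r$. Here $f_j$ and $g_j$ are affine with integer coefficients. Let $\delta'(z,e,x)$ be obtained by replacing the $j$-th inequality by
\[
 \bigl(e_j=0\wedge f_j(z)<g_j(x)\bigr)\vee e_j=1.
\]
Put $\beta(x;z,e)=\exists x'\,(\delta'(z,e,x')\wedge x'\sq x)$. This defines an upward closed subset of $D$ for all $z$ and $e$.

Colour $z$ by its coordinates modulo $M$ and by the truth values of $f_j(z)<0$ for all $j$. Take $w$ and $Z$ from $(*)$. For $j=1,\dots,r$ in turn, ask whether there are an integer $c$ and $w'\in S\cap\dn w$ such that $\{z\in Z\mid f_j(z)=c\}$ is dense below $w'$. If so, replace $Z$ by this set and $w$ by $w'$, and call $j$ \emph{fixed}. If not, call $j$ \emph{free}. A free $j$ satisfies:
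\begin{quote}
$(**)$ For all $c\in\mathbb{Z}$ and $v\in S\cap\dn w$, there is $v'\in S\cap\dn v$ such that $f_j(z)\ne c$ for all $z\in Z\cap\dn v'$.
\end{quote}
This property survives when $Z$ shrinks or $w$ moves down. So at the end, $Z$ is dense below $w$, each fixed $f_j$ is constant on $Z$, and $(**)$ holds for each free $j$.

Choose $z_0\in Z$. Put $e_j=0$ for fixed $j$. For free $j$, put $e_j=1$ if $f_j$ is negative on $Z$, and $e_j=2$ otherwise. Let $U=\{x\mid\delta'(z_0,e,x)\}$.

Take any $x$ and any $v\in S\cap\dn w$. Applying $(**)$ finitely many times, and then density, we find $z\in Z\cap\dn v$ with $|f_j(z)|>|g_j(x)|$ for every free $j$. Each atomic formula of $\delta(z,x)$ then has the same truth value as its counterpart in $\delta'(z_0,e,x)$. Hence
\[
 z\sq x\iff x\in U.
\]
Taking $x=v$ shows $S\cap\dn w\subseteq U$. Taking $v=w$ and $x\in U$ shows $U\subseteq\up Z\subseteq S$. Therefore the set $\up U$, which $\beta(\cdot\,;z_0,e)$ defines, agrees with $S$ on $\dn w$. \qed

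\section{Proofs Related to the Construction}\label{app:constr}

\subsection{Proof of Lemma~\ref{lem:trans}}

We use downward induction on $i$, for all $\alpha$ and all values of their parameters at once. Suppose that $\alpha_i$ defines an upward closed set $Y$. By the induction hypothesis and (F2), the formulas $\alpha_{i+1},\dots,\alpha_n$ successively define upward closed sets, and these form the completion of $(\eta,Y)$. Hence $\psi[\alpha_i]$ defines $F_i^\eta(Y)$.

Let $X_i$ be descending. The operator $F_i^\eta$ is local by Lemma~\ref{lem:local}, and $S_i(\eta)$ is upward closed by (F2). The two displayed formulas apply $\psi$ only to upward closed sets. They therefore express the two parts of Lemma~\ref{lem:fix}.

Let $X_i$ be ascending, and put $G(Y)=D_i\setminus F_i^\eta(D_i\setminus Y)$. This operator is monotone, and it is local for the converse preorder. Its fixed point of the sign opposite to $\sigma_i$ is $D_i\setminus S_i(\eta)$. Complementation exchanges the upward closed sets of $\sq_i$ with those of its converse. So this fixed point is upward closed for the converse, and $\neg\psi[\neg\,\cdot\,]$ defines $G$ on all such sets. The previous paragraph now applies to $G$. \qed

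\subsection{Proof of Lemma~\ref{lem:bound}}

Call a split formula \emph{pure} if it mentions only one sort, where relation variables belong to the suffix sort. Every split formula can be effectively rewritten as a Boolean combination of pure formulas that is equivalent to it at all cuts. This follows by induction. Atomic formulas are pure, and Boolean connectives are immediate. For an existential quantifier, write its body as $\bigvee_t(\rho_t\wedge\tau_t)$, with pure prefix formulas $\rho_t$ and pure suffix formulas $\tau_t$. The quantifier distributes over the disjunction. It then moves onto $\rho_t$ if it binds a prefix, and onto $\tau_t$ otherwise. Universal quantifiers are dual.

Express the automatic sets of $\eta$ by split formulas $\alpha$. For each cut $\ell$, the formulas $\beta_j(x;q,K)$ define adequate families by Lemma~\ref{lem:adequate}(1). By Lemma~\ref{lem:trans}, the split formula $\theta=\theta_i[\alpha]$ thus satisfies
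\[
 ps\in S_i(\eta)\iff\theta(p,s)\text{ holds at cut }|p|
\]
for all finite words $p$ over $\Sigma^{k_i}$ and all $s\in\W^{k_i}$.

Rewrite $\theta$ as above, and let $N$ be the number of pure prefix formulas that occur. The meaning of a pure suffix formula does not depend on the cut. So the residual $p^{-1}S_i(\eta)$ is determined by the $N$ truth values of the prefix formulas at $p$, whatever the length of $p$ is. Take $B=2^N$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We show by downward induction on $i$ that $\mathrm{Solve}(i,\eta)$ halts and returns $S_i(\eta)$ for every admissible automatic $\eta$.

Step 2 is effective. There are finitely many deterministic automata with at most $B$ states. It is decidable whether one of them is insensitive to trailing padding and defines an upward closed subset of $D_i$.

In step 3, the valuation $(\eta,Y)$ is admissible and automatic. By (F2) and the induction hypothesis, so is each extension computed from it. Hence the recursive calls return the completion, and an automaton for $F_i^\eta(Y)$ is obtained from the first-order formula $\varphi_i$.

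By (F2) and Lemma~\ref{lem:bound}, the set $S_i(\eta)$ is on the list. It is the least or greatest of all fixed points of $F_i^\eta$, and hence also of those on the list. So step 4 returns it.

Calling $\mathrm{Solve}$ for $i=1,\dots,n$ in turn gives the solution of $\E$. \qed

\section{Proofs Related to the Applications}

\subsection{Proof of Theorem~\ref{thm:game}}

Let $x$ range over $\W^k$, and write $R_z(y)=\{x\mid R(y,x,z)\}$. For each residual $Q$ of $R$, put $K_Q=\{s\mid(0^\omega,s,0^\omega)\in Q\}$. Let $\mathcal{K}$ consist of all intersections of such sets, including $\W^k$. This family is finite, and it is closed under intersections and residuals.

A \emph{cell} is a set $pK$, where $p$ is a finite word over $\Sigma^k$ and $K\in\mathcal{K}$. We code it by $p0^\omega$, the word $1^{|p|}0^\omega$ and a name for $K$. Membership in a cell is automatic, and hence so is inclusion between cells.

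For a cell $C=pK$, the set $C\cap R_z(y)$ is a finite union of cells. Indeed, choose $\ell\ge|p|$ such that $y$ and $z$ are zero after their first $\ell$ letters. For each word $pr$ of length $\ell$, the part of $C\cap R_z(y)$ with prefix $pr$ is $pr(r^{-1}K\cap K_Q)$ for a suitable $Q$.

Consider the equation
\[
 \nu X(C,z)=\exists x\in C\ \ \varphi\Bigl(x,z,\bigl\{y\mid\exists C'\,(C'\subseteq C\cap R_z(y)\wedge X(C',z))\bigr\}\Bigr),
\]
where $C,C'$ range over codes of cells and the displayed set is substituted for $P$. Let $(C',z')\sq(C,z)$ mean $C'\subseteq C$ and $z'=z$. The calls are descending, and the right-hand side is upward closed for every value of $X$. By Theorem~\ref{thm:main}, the solution is effectively automatic. It remains to show that Eve wins for $z$ if and only if $X(\W^k,z)$ holds. We fix $z$ and omit it.

Suppose that $X(\W^k)$ holds. Eve maintains a cell $C$ with $X(C)$ that is contained in $R(y)$ for all $y\in L$. She plays the element $x$ and the set provided by the equation. After Adam's choice of $y$, she continues with the corresponding $C'$. She is never stuck, so she wins.

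Conversely, suppose that Eve wins. Call a finite set $L$ \emph{winning} if she wins from it. Subsets of winning sets are winning. Put
\[
 G(L)=\Bigl\{x\in\bigcap_{y\in L}R(y)\Bigm|\varphi\bigl(x,\{y\mid L\cup\{y\}\text{ is winning}\}\bigr)\Bigr\}.
\]
Since $\varphi$ is positive, $G(L)$ is nonempty for winning $L$, and $L\subseteq L'$ implies $G(L')\subseteq G(L)$. Call a set \emph{large at} a winning $L$ if it meets $G(L')$ for every winning $L'\supseteq L$. Call it \emph{large} if it is large at some winning $L$.

If $C_1\cup\dots\cup C_t$ is large at $L$, then some $C_j$ is large. Otherwise we could choose winning sets $L\subseteq L_1\subseteq\dots\subseteq L_t$ with $G(L_j)\cap C_j=\emptyset$, and $G(L_t)$ would miss the union.

We show that the large cells form a post-fixed point of the equation. Let the cell $C$ be large at $L$, and choose $x\in C\cap G(L)$. Let $L\cup\{y\}$ be winning. Then $C\cap R(y)$ is large at $L\cup\{y\}$, because $G(L')\subseteq R(y)$ whenever $y\in L'$. As a finite union of cells, it contains a large cell $C'$. By the choice of $x$ and the positivity of $\varphi$, the right-hand side holds at $C$.

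Finally, $\W^k$ is large at $\emptyset$. Hence $X(\W^k)$ holds. \qed

\subsection{Proof of Theorem~\ref{thm:mc}}

We use the standard translation into a PBES. Give distinct names to the bound variables, and write one equation for each fixed-point subformula, with enclosing binders first. In each body, replace the maximal fixed-point subformulas by their variables and the modalities by quantifiers. The whole formula is first-order definable from the solution.

Let $X(u)\to Y(v)$ if $Y$ occurs in the equation of $X$, and $v$ is reached from $u$ along the modalities above that occurrence. This is a dependency relation.

Consider a binder for $X$ headed by $\langle A^*\rangle$ or $[A^*]$. A loop of $X$ stays inside this binder, because the enclosing variables have smaller indices. It never enters a closed proper subformula, because it could not return to $X$ from there. Hence every modality that it crosses uses only actions from $A$. So if there is a loop from $u$ to $v$, then $v$ is reachable from $u$ by such actions.

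For the head $\langle A^*\rangle$, let $v\sq u$ mean that $v$ is reachable from $u$ by actions from $A$, and declare $X$ descending. For the head $[A^*]$, take the converse preorder and declare $X$ ascending. Then (F1) holds. In both cases the right-hand side is upward closed under every valuation, so (F2) holds by Proposition~\ref{prop:cert}(1). Theorems~\ref{thm:main} and~\ref{thm:pres} now apply. \qed

\end{document}
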